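# Generalization in Diffusion Models with Bounded Scores: The Optimal Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhu and Shkurti (2025) bound the generalization gap of a diffusion generator by the square root of a mutual information. For bounded scores, their estimate of this term grows with the diffusion time $T$ and decays as $m^{-1/2}$ in the sample size. We determine the best possible information-theoretic bound in high dimension $d$. Suppose that $m=e^{\alpha d+o(d)}$, that the model stores $\kappa d$ nats per example, and that the true and learned scores, relative to the Gaussian prior, are bounded by $L=o(\sqrt d)$. The largest expected train–test gap in log-likelihood, over all learning algorithms, is

$$
(4+o(1))\,L\sqrt d\,\arctan\sqrt{\tanh\frac\kappa2\,\tanh\frac{\min(T,T_*)}4},\qquad T_*=\log\frac{1-e^{-2\alpha-2\kappa}}{1-e^{-2\alpha}} .
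$$

Thus, for $\alpha>0$: (1) the dependence on diffusion time stops at a finite value; (2) the gap is linear in the information when the information rate is small; and (3) a bounded score gives no rate $\mathrm{poly}(d)\,m^{-c}$. The upper bound rests on a sharp data-processing inequality for a randomly chosen training example.

## 1 Introduction

A generative model is useful when it describes new data about as well as its training set. Diffusion models (DMs) can fail this test by memorizing. Information-theoretic bounds quantify the failure through the information that a model keeps about its examples.

Chen et al. (2025) developed such bounds for encoder–generator pairs. For a score bounded by $L$, their Theorems 6.2 and 6.3 charge the generator a sub-Gaussian constant times $L\sqrt{T/m}$, where time is measured by the integrated noise schedule. Their encoder term decreases with $T$, and they infer a trade-off in diffusion time. An upper bound alone does not show which of these dependences belong to the model and which to the proof.

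We settle this for the generator, in the regime stated in the abstract. Our contributions are the following.

**1. A finite forgetting time for every learner.** A learner that keeps at most $\kappa d$ nats about each example keeps only $o(d)$ nats about a random example noised to time $T_*$. Theorem 4.1 gives the optimal bound at every noise level and places no restriction on the model class.

**2. The optimal bound for DMs.** Theorem 5.1 gives the exact leading constant jointly in information, sample size and diffusion time. An explicit learner attains it.

**3. Limits of the existing estimates.** The square-root bound is tight for small $\kappa$ and small $T\le T_*$, but the growth in $T$ ends at $T_*$. The information in one generated sample cannot replace the information in the model (Corollary 5.2).

## 2 Related Work

**Generalization theory for diffusion models.** The bounds of Chen et al. follow Xu and Raginsky (2017) and Bu et al. (2020). Dupuis et al. (2025) and Farghly et al. (2025) give algorithm-dependent upper bounds for score matching. Mou et al. (2018) obtain time-uniform upper bounds for Langevin training, and Dupuis et al. (2026) obtain them for DMs. Pai et al. (2026) study the information in one generated sample. To our knowledge, the optimal relation between information and likelihood gap was not known.

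**Memorization and data processing.** For Gaussian data, the empirical score collapses onto the training set below time $t_c=-\log(1-e^{-2\alpha})$ (Biroli et al., 2024). Hunt et al. (2026) locate this transition for Bayesian denoisers with restricted observations. These results concern specified estimators. Ours covers all learners and recovers $t_c$ as $\kappa\to\infty$. Data-processing inequalities for a single use of the Gaussian channel are studied by Calmon et al. (2018). Feldman et al. (2025) use related inequalities to show how much an accurate learner must store.

**Proof techniques.** We use the sup-convolution of Lasry and Lions (1986), Hermite approximation as in Klivans et al. (2008), and the transport estimate for log-densities of Polyanskiy and Wu (2016). That Langevin dynamics reaches small relative Fisher information without mixing is emphasized by Balasubramanian et al. (2022). Related mixture decompositions appear in Eldan et al. (2020) and Koehler et al. (2024). Our extremal learner combines Shannon's random coding with hiding among random messages, as in the shuffle model of privacy (Balle et al., 2019).

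## 3 Problem Setup

**Notations.** Let $\gamma=\mathcal N(0,I_d)$ and $\nu(g)=\int g\,d\nu$. We write $D(\cdot\|\cdot)$ for the KL divergence and $D(\nu)=D(\nu\|\gamma)$. The forward kernel is $K_t(x,\cdot)=\mathcal N(e^{-t/2}x,(1-e^{-t})I_d)$, and $\nu_t=\nu K_t$. All objects are indexed by $d\to\infty$. The parameters $\alpha\ge0$, $\kappa>0$ and $T>0$ are fixed.

### 3.1 Formulation

A learner receives $S=(X_1,\dots,X_m)\sim P^m$ and returns a possibly random, measurable score $s$ with $|s_t(x)|\le L$. Its generator starts from an independent $\hat X_T\sim\gamma$ and runs

$$
d\hat X_{T-v}=\Big[-\tfrac12\hat X_{T-v}+s_{T-v}(\hat X_{T-v})\Big]dv+dB_v,\qquad 0\le v\le T .
$$

This is the continuous-time form of the update in Theorem 6.3 of Chen et al., and $|s|\le L$ is the bound used in its proof. Let $Q$ be the law of $\hat X_0$ given $s$, and let $q$ be its density.

**Assumption 3.1.** We have $(\log m)/d\to\alpha$ and $0<L=o(\sqrt d)$, and $\log(dP/d\gamma)$ is $L$-Lipschitz.

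The last condition imposes the same score bound on the data. Assumption 3.1 holds throughout.

### 3.2 Setup for Generalization Analysis

We study the gap

$$
\mathrm{gen}=\mathbb E\Big[\frac1m\sum_{i=1}^m\log q(X_i)-P(\log q)\Big].
$$

This is the generator-only case of Theorem 4.1 of Chen et al. Take the log-loss, the encoder $E(x)=\gamma$, and the generator $G(z)=Q$, which draws its own initial noise. The encoder term then vanishes. For the log-loss, their Appendix C.1.1 treats the generator's output as a distribution, so the remaining information term is $I(Q;X_i)$.

For $a\ge0$ define

$$
R_a=1-e^{-2a-2\kappa},\qquad \varphi_a(t)=-\tfrac12\log(1-R_ae^{-t})-a,\qquad T_*(a,\kappa)=\log\frac{R_a}{1-e^{-2a}} .
$$

The function $\varphi_a$ decreases from $\varphi_a(0)=\kappa$ and vanishes at $T_*(a,\kappa)$. As $a$ grows from $0$, this time decreases continuously from $\infty$ to $0$. We abbreviate $T_*=T_*(\alpha,\kappa)$.

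## 4 General Theoretical Results

Let $W$ be the output of any learner, not necessarily a DM. Let $X=X_U$, where $U$ is an independent uniform index, and let $Y_t\sim K_t(X,\cdot)$. Write $\nu^W$ for the law of $X$ given $W$, and put

$$
\iota=\log\frac{d\nu^W}{d\gamma}(X).
$$

Since $\mathbb E\iota=I(W;X)+D(P)=I(W;X)+o(d)$, this is the information stored about the chosen example.

**Theorem 4.1.** *If $\mathbb E(\iota-\kappa d)_+=o(d)$, then for every fixed $t>0$,*

$$
I(W;Y_t)\le d\,[\varphi_\alpha(t)]_++o(d).
$$

*In particular, $I(W;Y_t)=o(d)$ for $t\ge T_*$. For $P=\gamma$, a single learner satisfies the hypothesis and attains the bound for all $t$.*

**Discussion.** The entropy power inequality gives the bound $d\varphi_0(t)$, which is positive at every time. Theorem 4.1 also uses the fact that the learner does not choose its $m$ examples. The proof, in Appendix B, shows that information surviving past $T_*$ would force the sample to be overrepresented near a Lipschitz image of a Gaussian. Such images have small metric entropy, so a union bound excludes this.

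**The extremal learner.** Fix $a\ge\alpha$ and $n=\max(m,\lceil e^{ad}\rceil)$.

1. Replace each example by $c_i=\sqrt{R_a}\,X_i+\sqrt{1-R_a}\,\xi_i$, with independent $\xi_i\sim\gamma$.
2. Add $n-m$ independent decoys with the same law as $c_1$.
3. Output the $n$ points $W=(W_1,\dots,W_n)$ in uniformly random order.

Each noisy point carries about $(a+\kappa)d$ nats, of which shuffling removes about $ad$.

## 5 Analysis of Diffusion Models

### 5.1 Optimal Generalization Bound for Score-based DMs

Define

$$
F(\kappa,t)=2\arctan\sqrt{\tanh(\kappa/2)\tanh(t/4)},\qquad \Gamma(\kappa)=F\big(\kappa,\min\{T,T_*(\alpha,\kappa)\}\big).
$$

By Lemma A.3,

$$
\Gamma(\kappa)=\min\big\{F(\kappa,T),\ \arcsin e^{-\alpha}-\arcsin e^{-\alpha-\kappa}\big\}.\tag{1}
$$

Both entries are increasing and concave in $\kappa$, so $\Gamma$ is too.

**Theorem 5.1.**

*(a) Every learner with $\frac1m\sum_iI(Q;X_i)\le\kappa d$ satisfies*
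$$
\mathrm{gen}\le(2\Gamma(\kappa)+o(1))\,L\sqrt d .
$$

*(b) For every $P$ in Assumption 3.1, some learner with $\frac1mI(s;S)\le\kappa d$ satisfies*
$$
\mathrm{gen}\ge(2\Gamma(\kappa)-o(1))\,L\sqrt d .
$$

The proof is in Appendix C. Since $\sum_iI(Q;X_i)\le I(s;S)$, the same curve is optimal whether information is measured in the density or in the score, and per example or in total.

**Comparison with previous bounds.** The standard change-of-measure argument gives $\mathrm{gen}\le(1+o(1))L\sqrt{2T\kappa d}$; see (10) below. This agrees with Theorem 5.1 as $\kappa,T\to0$ with $T\le T_*$. Elsewhere it can lose an unbounded factor. For example, when $\alpha>0$, (1) gives $\Gamma(\kappa)\le\kappa/\sqrt{e^{2\alpha}-1}$ for every $T$.

**Dependence on diffusion time $T$.** The worst-case gap strictly increases on $(0,T_*)$, which confirms the qualitative prediction of Chen et al. in that range. For $T\ge T_*$ its leading term is constant. Adding a decreasing encoder term to the optimal generator bound therefore produces no minimizer in $(T_*,\infty)$.

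### 5.2 Information in One Generated Sample

**Corollary 5.2.** *Let $P=\gamma$, $L=1$ and $\alpha>0$. Some learner has $\mathrm{gen}=\Theta(\sqrt d)$ although*
$$
\frac1m\sum_iI(\hat X_0;X_i\mid\hat X_T)\le\frac T{2m}=e^{-\alpha d+o(d)}.
$$
*In particular, a bounded score implies no bound $\mathrm{gen}\le d^Cm^{-c}$ with fixed $C,c>0$.*

*Proof.* Use Theorem 5.1(b). By Girsanov's theorem, the law of $\hat X_0$ given $(S,s,\hat X_T)$ has divergence at most $T/2$ from $K_T(\hat X_T,\cdot)$. Hence $I(\hat X_0;S\mid\hat X_T)\le T/2$. The examples are independent given $\hat X_T$, so the individual informations sum to at most this value. ∎

Thus an estimate for one generated sample, like Theorem 6.3 of Chen et al., cannot be substituted for the information term of a log-loss bound.

## 6 Conclusion

We determined how much a bounded-score DM can overfit for a given information budget, sample size and diffusion time. An explicit learner attains the bound, and diffusion time matters only until noise erases what the learner has stored. Limitations are discussed in Appendix D.

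## A Preliminaries

### A.1 Definitions and Known Results

Let $\mathbb B=\{|x|\le2\sqrt d\}$, and let $h$ denote differential entropy. Put

$$
\mathcal I(\nu)=\int\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2d\nu,\qquad J(\nu)=\frac1d\int\Big|\nabla\log\frac{d\nu}{dx}\Big|^2d\nu,\qquad N(\nu)=\frac{e^{2h(\nu)/d}}{2\pi e}.
$$

Besides Girsanov's theorem and the Donsker–Varadhan inequality $\mu(g)\le D(\mu\|\nu)+\log\nu(e^g)$, we use the following facts for measures with finite second moments.

**(F1) Gaussian inequalities** (Bakry et al., 2014).

- Log-Sobolev: $D(\nu)\le\mathcal I(\nu)/2$.
- Talagrand: $W_2^2(\nu,\mu)\le2\sigma^2D(\nu\|\mu)$ for $\mu=\mathcal N(x,\sigma^2I)$.
- Poincaré: $\mathrm{Var}_\gamma g\le\gamma(|\nabla g|^2)$.
- Concentration: $\log\gamma(e^g)\le\gamma(g)+\mathrm{Lip}(g)^2/2$.

**(F2) de Bruijn's identity** (ibid.). If $D(\nu)<\infty$, then $D(\nu_t)=D(\nu)-\frac12\int_0^t\mathcal I(\nu_v)\,dv$, and $\mathcal I(\nu_t)$ is nonincreasing.

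**(F3)** (Stam, 1959; Costa, 1985). We have $NJ\ge1$. For independent $\xi\sim\gamma$, the function $v\mapsto N(X+\sqrt v\,\xi)$ is concave on $[0,\infty)$, with derivative $NJ$ for $v>0$.

**(F4) Entropy dissipation** (Ambrosio et al., 2008, Ch. 11). Let $\mu\propto e^{-V}$ with $\nabla V$ Lipschitz. Let $\rho_{x,t}$ be the law at time $t$ of $d\zeta=-\nabla V(\zeta)dt+\sqrt2\,dB$, started at $x$. Then $\mu$ is invariant, and
$$
\int_1^\infty\rho_{x,t}\big(|\nabla\log(d\rho_{x,t}/d\mu)|^2\big)\,dt\le D(\rho_{x,1}\|\mu).
$$

Let $X\sim\nu$, $Y_t\sim K_t(X,\cdot)$, $r=e^{-t}$ and $f_t=d\nu_t/d\gamma$. Direct computation gives

$$
D(\nu)=-\frac d2\log N(\nu)+\frac{\nu(|x|^2)-d}2,\tag{2}
$$

$$
\nabla\log f_t(y)=\frac{\sqrt r\,\mathbb E[X\mid Y_t=y]-ry}{1-r}.\tag{3}
$$

We have $N(\nu_t)=rN(X+\sqrt{(1-r)/r}\,\xi)$, and $NJ$ is scale invariant. So (F3) shows that $N(\nu_t)$ is concave in $r$ and that

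$$
N(\nu_t)J(\nu_t)\le\frac{N(\nu_t)-rN(\nu)}{1-r}.\tag{4}
$$

### A.2 Useful Lemmas

**Lemma A.1.** *We have $D(P)\le L^2/2$ and $W_2(P,\gamma)\le L$. For fixed $b\ge0$, uniformly over $t\ge0$ and $\chi:\mathbb R^d\to[0,1]$,*
$$
P_t(\chi)\le e^{o(d)}\big(\gamma(\chi)+e^{-bd}\big).
$$

*Proof.* The first two claims follow from (F1). Concentration and Jensen's inequality give $\|dP_t/d\gamma\|_{L^p(\gamma)}\le e^{pL^2/2}$. Apply Hölder's inequality with $p=\sqrt d/L$, and use $x^{1-1/p}\le e^{bd/p}(x+e^{-bd})$. ∎

**Lemma A.2.** *Fix $t>0$. Let $\nu$ be supported in $\mathbb B$, and put $\ell=K_t\log f_t$. Let $(X,Y)$ be any pair with $X\in\mathbb B$ and $\mathbb E\,D(\mathrm{law}(Y\mid X)\,\|\,K_t(X,\cdot))\le\varepsilon d$, where $\varepsilon\le1$. Then*

$$
\mathbb E|\log f_t(Y)-\ell(X)|\le C_t(\sqrt\varepsilon\,d+\sqrt d),\qquad \mathbb E|Y|^2\le e^{-t}\mathbb E|X|^2+(1-e^{-t})d+C\sqrt\varepsilon\,d .
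$$

*Proof.* Talagrand's inequality, conditionally on $X$, couples $Y$ with $Y'\sim K_t(X,\cdot)$ so that $\mathbb E|Y-Y'|^2\le2\varepsilon d$. This gives the second claim.

By (3), $|\nabla\log f_t(y)|\le C_t(\sqrt d+|y|)$. Cauchy–Schwarz then gives $\mathbb E|\log f_t(Y)-\log f_t(Y')|\le C_t\sqrt\varepsilon\,d$. The Poincaré inequality, conditionally on $X$, gives $\mathbb E|\log f_t(Y')-\ell(X)|\le C_t\sqrt d$. ∎

We will use the following observation. If $\nu'$ is supported in $\mathbb B$ and a probability measure satisfies $\tilde\mu\le e^{\varepsilon d}\nu'_t$, then

$$
(X,Y)\sim\nu'(dx)\,K_t(x,dy)\,\frac{d\tilde\mu}{d\nu'_t}(y)\tag{5}
$$

satisfies the hypothesis of Lemma A.2, and $Y\sim\tilde\mu$.

**Lemma A.3.** *Let $\tau=T_*(a,\kappa)$ and $w_a=\sqrt{-2\varphi_a'}$. Then $w_a$ is decreasing, and*
$$
\frac12\int_0^\tau w_a\,dt=\arcsin e^{-a}-\arcsin e^{-a-\kappa}=F(\kappa,\tau).
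$$

*Proof.* We have $w_a^2=R_ae^{-t}/(1-R_ae^{-t})$, so $w_a$ has antiderivative $-2\arcsin\sqrt{R_ae^{-t}}$. This gives the first equality.

Call the two angles $\theta>\theta'$. Then $\sin\theta'/\sin\theta=e^{-\kappa}$ and $\cos\theta/\cos\theta'=e^{-\tau/2}$. Therefore

$$
\tanh\frac\kappa2\,\tanh\frac\tau4=\frac{\sin\theta-\sin\theta'}{\sin\theta+\sin\theta'}\cdot\frac{\cos\theta'-\cos\theta}{\cos\theta'+\cos\theta}=\tan^2\frac{\theta-\theta'}2 .\qquad∎
$$

## B Proof of the General Theorem

### B.1 A Small Family of Tests

Call a probability measure $\rho$ on $\mathbb R^d$ **$\Lambda$-simple** if it is within $W_2$-distance $\Lambda$ of the law of $\Phi(\xi)$, where $\Phi:\mathbb R^{d^2}\to\mathbb R^d$ is $\Lambda$-Lipschitz and $\xi$ is standard Gaussian.

Consider polynomial maps $\mathbb R^{d^2}\to\mathbb R^d$ of degree at most $\lceil\log d\rceil$, with the Gaussian $L^2$ norm. This space has dimension $e^{O(\log^2d)}$. Fix a minimal $1$-net of its ball of radius $d$. Let $\Pi$ be the projection of $\mathbb R^d$ onto the ball of radius $d^{2/3}$. For $\pi$ in the net, let $\rho^\pi$ be the law of $\Pi\pi(\xi)$.

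Let $\mathcal H$ consist of all functions

$$
K_{\tau+\delta}\mathbf 1_A,\qquad A=\{\log(d\rho^\pi_\delta/d\gamma)\ge k\}.
$$

Here $\pi$ is in the net, $k\in[-d^2,d^2]$ is an integer, and $\tau,\delta$ are ratios of integers in $\{1,\dots,d\}$. The family is deterministic, and $\log|\mathcal H|=e^{o(d)}$.

**Definition B.1.** A sequence of probability measures $\nu$ is **$\kappa$-admissible** if:

1. $|x|^2=d+o(d)$ uniformly on its support;
2. $\nu\le e^{\kappa d+o(d)}\gamma$;
3. $\nu(\chi)\le e^{o(d)}(\gamma(\chi)+e^{-\alpha d})$ uniformly over $\chi\in\mathcal H$.

An estimate for all admissible sequences is uniform over any family with common error terms in this definition. To see this, select a nearly worst member in each dimension.

**Lemma B.2.** *Let $\nu$ be admissible. Fix $\Lambda$ and a rational $\tau>0$. If $\rho$ is $\Lambda$-simple and $\mathcal I(\rho)=O(d)$, then*
$$
D(\rho\|\nu_\tau)\ge\min\{D(\rho),\alpha d\}-o(d).
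$$

*Proof.* By (F1), $D(\rho)$ and $\mathbb E|\Phi|^2$ are $O(d)$. The Hermite components of $\Phi$ satisfy
$$
\sum_jj\|\Phi_j\|_2^2=\mathbb E\|\nabla\Phi\|_F^2\le d\Lambda^2 .
$$
So some net point has $\|\Phi-\pi\|_2\le\Lambda\sqrt{d/\log d}+1$. Poincaré's inequality for $|\Phi|$ gives $\|\Phi-\Pi\Phi\|_2\le\Lambda$ for large $d$. Hence $W_2^2(\rho,\rho^\pi)=o(d)$.

Fix a rational $\delta>0$ and put $g=\log(d\rho_\delta^\pi/d\gamma)$. Joint convexity of KL gives
$$
D(\rho_\delta\|\rho^\pi_\delta)\le\frac{W_2^2(\rho,\rho^\pi)}{2(e^\delta-1)}=o(d).
$$
By (F2),
$$
\rho_\delta(g)=D(\rho_\delta)-o(d)\ge D(\rho)-\delta\,\mathcal I(\rho)/2-o(d).
$$

By (3), $|\nabla g(y)|\le C_\delta(d^{2/3}+|y|)$. The measure $\rho_\delta$ is within $W_2$-distance $\Lambda$ of a $(\Lambda+1)$-Lipschitz image of a Gaussian. Poincaré's inequality for that image, followed by the coupling, gives $\rho_\delta(|g-\rho_\delta(g)|)=O(d^{2/3})$.

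Take $k=\lfloor\rho_\delta(g)-d^{3/4}\rfloor$ and $A=\{g\ge k\}$. Then $\rho_\delta(A)\to1$, while $\gamma(A)\le e^{-k}$. Admissibility gives $\nu_{\tau+\delta}(A)\le e^{o(d)}(e^{-k}+e^{-\alpha d})$. By data processing,

$$
D(\rho\|\nu_\tau)\ge\rho_\delta(A)\log\frac1{\nu_{\tau+\delta}(A)}-\log2\ge\min\{k,\alpha d\}-o(d).
$$

Let $d\to\infty$ and then $\delta\to0$. ∎

### B.2 Finding Simple Components

**Lemma B.3.** *For $\tau>0$ and $\varepsilon\in(0,1)$ there is $\Lambda$, independent of $d$, with the following property. If $\mu=\nu_\tau$ with $\nu$ supported in $\mathbb B$, then some random $\Lambda$-simple measure $\rho$ satisfies*
$$
\mathbb E\rho\le e^{\varepsilon d}\mu,\qquad \mathbb EJ(\rho)\le J(\mu)+\varepsilon .
$$

*Proof.* **Step 1: make the score Lipschitz.** Write $\mu=e^{-V}dx$ and $b=1/(1-e^{-\tau})$. Since $\mu$ is a mixture of Gaussians with covariance $I/b$, the function $V$ is smooth, $\nabla^2V\preceq bI$, and $J(\mu)\le b$. For $0<\lambda\le1/(2b)$ define

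$$
V^\lambda(x)=\max_y\Big\{V(y)-\frac{|x-y|^2}{2\lambda}\Big\},\qquad z(\lambda)=\int e^{-V^\lambda}dx,\qquad \mu^\lambda=\frac{e^{-V^\lambda}dx}{z(\lambda)} .
$$

The objective is strongly concave in $y$. With $H=\nabla^2V(y)$ at its maximizer, implicit differentiation gives

$$
\nabla^2V^\lambda=H(I-\lambda H)^{-1},\qquad \partial_\lambda V^\lambda=\tfrac12|\nabla V^\lambda|^2 .
$$

The first identity shows that $\nabla V^\lambda$ is $1/\lambda$-Lipschitz. By the second and Tonelli's theorem, $-\log z$ is locally absolutely continuous with derivative $dJ(\mu^\lambda)/2$.

The Hessian bound on $V$ gives $V\le V^\lambda\le V+\lambda|\nabla V|^2/(2(1-b\lambda))$. By Jensen's inequality,

$$
0\le-\log z(\lambda)\le\frac{\lambda dJ(\mu)}{2(1-b\lambda)}\le\lambda bd .
$$

Average the derivative over $[\lambda_0^2,\lambda_0]$. Some $\lambda$ in this interval satisfies

$$
J(\mu^\lambda)\le\frac{J(\mu)}{(1-\lambda_0)(1-b\lambda_0)},\qquad \mu^\lambda\le e^{\lambda_0bd}\mu .
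$$

Choose $\lambda_0=\lambda_0(b,\varepsilon)$ small enough that $\tilde\mu=\mu^\lambda$ has $\tilde\mu\le e^{\varepsilon d}\mu$ and $J(\tilde\mu)\le J(\mu)+\varepsilon/2$. Its score is $M$-Lipschitz, with $M=\lambda_0^{-2}$.

**Step 2: split into Langevin kernels.** Let $\rho_{x,t}$ be the kernels of (F4) for $\tilde\mu$, and draw $x\sim\tilde\mu$. Then $\mathbb E\rho_{x,t}=\tilde\mu$.

By (5) and Lemma A.2, $\tilde\mu$ has second moment at most $Cd$, so $h(\tilde\mu)\le Cd$. The density of $\mathcal N(x,2I)$ is at most one. Girsanov's theorem and stationarity therefore give

$$
-\mathbb Eh(\rho_{x,1})\le\mathbb ED\big(\rho_{x,1}\|\mathcal N(x,2I)\big)\le dJ(\tilde\mu)/4 .
$$

It follows that $\mathbb ED(\rho_{x,1}\|\tilde\mu)=h(\tilde\mu)-\mathbb Eh(\rho_{x,1})\le C_bd$. For any $t_1>0$, (F4) and Minkowski's inequality yield $t\in[1,1+t_1]$ with

$$
\sqrt{\mathbb EJ(\rho_{x,t})}\le\sqrt{J(\tilde\mu)}+\sqrt{C_b/t_1}.
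$$

Choose $t_1=t_1(b,\varepsilon)$ large and set $\rho=\rho_{x,t}$. Both inequalities of the lemma now hold.

**Step 3: the kernels are simple.** Consider two solutions started at $x$, with continuous driving paths $\omega,\omega'$. Grönwall's inequality gives

$$
|\zeta_t-\zeta'_t|\le\sqrt2\,|\omega_t-\omega'_t|+\sqrt2\,Me^{Mt}\int_0^t|\omega_v-\omega'_v|\,dv .
$$

Let $\omega^\xi$ be the linear interpolation of Brownian motion on $d$ equal steps of $[0,t]$, with normalized increments $\xi\in\mathbb R^{d^2}$. Then
$$
\sup_v|\omega^\xi_v-\omega^{\xi'}_v|\le\sqrt t\,|\xi-\xi'|,\qquad \mathbb E|B_v-\omega^\xi_v|^2\le t .
$$
Let $\Phi(\xi)$ be the endpoint of the solution driven by $\omega^\xi$. Its Lipschitz constant and its $L^2$ distance from $\zeta_t$ are bounded in terms of $M$ and $t_1$ alone. ∎

### B.3 The Forgetting Time

**Lemma B.4.** *Let $\alpha>0$, let $\nu$ be $\kappa$-admissible, and let $\tau>T_*$ be rational. Then $D(\nu_\tau)=o(d)$.*

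*Proof.* Suppose that $D(\nu_\tau)\ge2cd$ along a subsequence, with $c>0$.

**Step 1: select one information level.** Put $\ell=K_\tau\log f_\tau$. Then $\nu(\ell)=D(\nu_\tau)$ and $\ell\le(\kappa+1)d$. Hence $\nu(\ell\ge cd)\ge c/(\kappa+1)$.

Divide $[cd,(\kappa+1)d]$ into unit intervals and pass to a further subsequence. We obtain $\phi>0$ and sets $A$ such that $\nu(A)=\Omega(1/d)$ and $\ell=\phi d+o(d)$ uniformly on $A$.

Let $\nu'=\nu(\cdot\mid A)$ and $\mu=\nu'_\tau$. Since $\mu\le\nu_\tau/\nu(A)$,

$$
D(\mu)=D(\mu\|\nu_\tau)+\nu'(\ell)=\phi d+o(d),\qquad D(\nu')\le\kappa d+o(d).
$$

Both measures have second moment $d+o(d)$. By (2), $N(\mu)\to e^{-2\phi}$ and $N(\nu')\ge e^{-2\kappa}-o(1)$. With $r=e^{-\tau}$, Stam's inequality and (4) give

$$
1\le\limsup N(\mu)J(\mu)\le\frac{e^{-2\phi}-re^{-2\kappa}}{1-r}<\frac{1-re^{-2\kappa}}{1-r}\le e^{2\alpha}.
$$

The last inequality is equivalent to $\tau\ge T_*$. So there is $\beta\in[0,\alpha)$ with

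$$
J(\mu)\le e^{2\beta+2\phi}+o(1).\tag{6}
$$

**Step 2: select one simple component.** Apply Lemma B.3 to $\mu$, and write $\tilde\mu=\mathbb E\rho$. Below, $C$ is independent of $d$ and $\varepsilon$, and $d$ is large in terms of $\varepsilon$. The pair (5) has $X\in A$, so Lemma A.2 gives

$$
\tilde\mu(|\log f_\tau-\phi d|)\le C\sqrt\varepsilon\,d,\qquad \tilde\mu(|y|^2)\le(1+C\sqrt\varepsilon)d .
$$

By (2), Stam's inequality, Jensen's inequality and (6),

$$
\mathbb ED(\rho)\le\frac d2\log\mathbb EJ(\rho)+C\sqrt\varepsilon\,d\le(\beta+\phi+C\sqrt\varepsilon)d .
$$

Thus $\mathbb ED(\rho\|\nu_\tau)=\mathbb ED(\rho)-\tilde\mu(\log f_\tau)\le(\beta+C\sqrt\varepsilon)d$. Also $\mathbb E\mathcal I(\rho)\le2d\,\mathbb EJ(\rho)+2\tilde\mu(|y|^2)\le Cd$. Some realization of $\rho$ therefore satisfies

$$
D(\rho\|\nu_\tau)+\frac{2\alpha}\phi\,\rho(|\log f_\tau-\phi d|)+\sqrt\varepsilon\,\mathcal I(\rho)\le(\beta+C\sqrt\varepsilon)d .
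$$

Fix $\varepsilon$ so that $\beta'=\beta+C\sqrt\varepsilon<\alpha$. The three terms on the left are nonnegative. Hence $\mathcal I(\rho)=O(d)$, and

$$
D(\rho\|\nu_\tau)\le\beta'd,\qquad D(\rho\|\nu_\tau)=D(\rho)-\rho(\log f_\tau)\le D(\rho)-\phi d/2 .
$$

The measure $\rho$ is $\Lambda$-simple for a fixed $\Lambda$, so this contradicts Lemma B.2. ∎

**Lemma B.5.** *Let $\nu$ be $\kappa$-admissible and put $\varphi(t)=D(\nu_t)/d$. Then, for each fixed $t$,*

$$
\varphi(t)\le[\varphi_\alpha(t)]_++o(1),\qquad\text{and}\qquad\int_0^T\sqrt{\mathcal I(\nu_v)}\,dv\le(2\Gamma(\kappa)+o(1))\sqrt d .
$$

*Proof.* Fix $\tau>0$, and let $a$ solve $T_*(a,\kappa)=\tau$. By (2), $N(\nu_t)=e^{-2\varphi(t)+o(1)}$ uniformly in $t$.

As a function of $e^{-t}$, $N(\nu_t)$ is concave and $e^{-2\varphi_a(t)-2\varphi(\tau)}$ is affine. At $t=0$ and $t=\tau$, the first is at least $1-o(1)$ times the second. Therefore

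$$
\psi(t):=\varphi(t)-\varphi_a(t)-\varphi(\tau)\le o(1)\quad\text{uniformly on }[0,\tau].\tag{7}
$$

If $\alpha>0$, take rational $\tau\downarrow T_*$ and use Lemma B.4 and the monotonicity of $\varphi$. If $\alpha=0$, take $\tau\to\infty$ and use $\varphi(\tau)\le e^{-\tau}\varphi(0)$, which follows from (F1) and (F2). This proves the first claim.

For the second, the arithmetic–geometric mean inequality gives
$$
\sqrt{-2\varphi'}\le\frac{w_a}2-\frac{\varphi'}{w_a}=w_a-\frac{\psi'}{w_a}.
$$
We have $\psi(\tau)=0$, and $1/w_a$ is increasing. Integration by parts, (7) and Lemma A.3 yield

$$
\int_0^\tau\sqrt{-2\varphi'}\,dt\le\int_0^\tau w_a\,dt+\frac{\psi(0)}{w_a(0)}+\int_0^\tau\psi\,d(1/w_a)\le2F(\kappa,\tau)+o(1).
$$

Recall that $\mathcal I(\nu_t)=-2d\varphi'(t)$. If $T\le T_*$, take $\tau=T$. Otherwise take a rational $\tau\in(T_*,T)$. By Cauchy–Schwarz and Lemma B.4,
$$
\int_\tau^T\sqrt{\mathcal I(\nu_v)}\,dv\le\sqrt{2TD(\nu_\tau)}=o(\sqrt d).
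$$
Finally let $\tau\downarrow T_*$. ∎

### B.4 Proof of Theorem 4.1

**Admissible pieces of the posterior.** For a function $\chi$ with values in $[0,1]$, we have $\mathbb E\exp\sum_i\chi(X_i)\le e^{2mP(\chi)}$. By a union bound and Lemma A.1, with probability at least $1-e^{-d}$,

$$
\frac1m\sum_i\chi(X_i)\le2P(\chi)+\frac{\log|\mathcal H|+d}m\le e^{o(d)}(\gamma(\chi)+e^{-\alpha d})\quad\text{for all }\chi\in\mathcal H.\tag{8}
$$

Let $\mathcal E$ be the event that (8) holds and $\big||X|^2/d-1\big|\le\varepsilon_d$. By Lemma A.1 we can choose $\varepsilon_d\to0$ with $\Pr(\mathcal E)\to1$.

Suppose that $E\subseteq\mathcal E\cap\{\iota\le\kappa'd+o(d)\}$ and $\Pr(E\mid W)\ge1/d$. Then $\mathrm{law}(X\mid W,E)$ is $\kappa'$-admissible, uniformly in $W$. The first two conditions are immediate. For the third, $U$ is independent of $(S,W)$, so $\mathbb E[\chi(X)\mathbf 1_{\mathcal E}\mid W]$ obeys the bound in (8).

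For any event $E_0$, put $p_W=\Pr(E_0\mid W)$. The bound $\mathrm{law}(X\mid W,E_0)\le\nu^W/p_W$ gives

$$
p_W\,D\big(\mathrm{law}(X\mid W,E_0)\big)\le\mathbb E[\iota_+\mathbf 1_{E_0}\mid W]+1.\tag{9}
$$

**Upper bound.** Choose $\eta_d\to0$ with $\Pr(\iota>(\kappa+\eta_d)d)\to0$. Retain the event $\mathcal E\cap\{\iota\le(\kappa+\eta_d)d\}$ whenever its probability given $W$ is at least $1/d$. The remaining event $E_0$ has probability $o(1)$, so the hypothesis gives $\mathbb E[\iota_+\mathbf 1_{E_0}]=o(d)$.

Now use $I(W;Y_t)\le\mathbb ED(\nu_t^W)$ and convexity of $D$. Lemma B.5 bounds the retained piece. Data processing and (9) bound the remainder by $o(d)$.

**Sharpness.** Let $P=\gamma$, and use the learner of Section 4 with $a=\alpha$. Let $\sigma_i$ be the position of $c_i$ in $W$. The $n$ points are i.i.d., so $\sigma$ is independent of $W$. Thus
$$
\nu^W=\frac1n\sum_j\mathcal N\big(\sqrt{R_a}\,W_j,(1-R_a)I\big).
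$$
Evaluate the densities of these components, relative to $\gamma$, at $X$. The logarithm of the one with $j=\sigma_U$ is $(a+\kappa)d+O(\sqrt d)$ in $L^1$. Each of the others has mean one. Since $\log n=ad+o(d)$, we get $\mathbb E(\iota-\kappa d)_+=o(d)$. Finally,

$$
I(W;Y_t)\ge I(W,\sigma_U;Y_t)-\log n\ge I(c_U;Y_t)-\log n=d\varphi_\alpha(t)-o(d).\qquad∎
$$

## C Proof for Diffusion Models

### C.1 From Likelihood to Fisher Information

Put $u=\log(dQ/d\gamma)$. The Gaussian log-density cancels in expectation, so $\mathrm{gen}=\mathbb E[u(X)-P(u)]$.

Fix a score. Let $\mathbf Q$ be the law of the generator's path $(Z_t)_{0\le t\le T}$, indexed by noise level. Let $\mathbf P$ be this law for $s=0$, which is the stationary, reversible Ornstein–Uhlenbeck law. Girsanov's theorem gives

$$
\frac{d\mathbf Q}{d\mathbf P}=\exp\Big(\mathcal M-\frac12\int_0^T|s|^2dt\Big),\qquad \mathcal M=\int s\cdot dB,
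$$

where the Itô integral runs in the direction of generation. The density $e^{u(Z_0)}$ is the conditional expectation of $d\mathbf Q/d\mathbf P$ given $Z_0$. Hence, for $\lambda\notin(0,1)$,

$$
\gamma(e^{\lambda u})\le\mathbb E_{\mathbf P}(d\mathbf Q/d\mathbf P)^\lambda\le e^{\lambda(\lambda-1)L^2T/2}.
$$

Apply Donsker–Varadhan, first optimizing over $\lambda\ge1$ and then taking $\lambda=\pm1$. For every $\nu$ we obtain

$$
\nu(u)\le L\sqrt{2TD(\nu)},\qquad\text{and}\qquad|P(u)|\le L^2(T+\tfrac12)=o(L\sqrt d).\tag{10}
$$

Score matching bounds the log-likelihood from below. The next lemma supplies the corresponding bound from above.

**Lemma C.1.** *For admissible $\nu$, uniformly over scores bounded by $L$,*
$$
\nu(u)\le L\int_0^T\sqrt{\mathcal I(\nu_t)}\,dt+o(L\sqrt d).
$$

*Proof.* We may assume that $\nu(u)\ge0$. With $f=d\nu/d\gamma$, define

$$
\mathbf P^\nu=f(Z_0)\,\mathbf P,\qquad \mathbf R=f(Z_0)e^{-u(Z_0)}\,\mathbf Q,\qquad \Delta=D(\mathbf R\|\mathbf P^\nu).
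$$

Both path laws have $Z_0\sim\nu$. The divergences below are finite, because $f$ is bounded and $d\mathbf Q/d\mathbf P$ and $e^u$ have moments of all real orders. By definition,

$$
\nu(u)+\Delta=\mathbb E_{\mathbf R}\log(d\mathbf Q/d\mathbf P)\le\mathbb E_{\mathbf R}\mathcal M .
$$

Let $\Psi(t)$ be the divergence of $\mathbf R$ from $\mathbf P$ on the interval $[t,T]$. Take a uniform partition $t_j=j\delta$ of $[0,T]$, and let $\mathcal M_j$ be the part of $\mathcal M$ on $[t_j,t_{j+1}]$. Then

$$
\mathbb E_{\mathbf P}\big[e^{\lambda\mathcal M_j}\mid Z_{[t_{j+1},T]}\big]\le e^{\lambda^2L^2\delta/2}.
$$

Conditional Donsker–Varadhan, the chain rule for KL and optimization in $\lambda$ give

$$
\nu(u)+\Delta\le L\sum_j\sqrt{2\delta\,\big(\Psi(t_j)-\Psi(t_{j+1})\big)}.\tag{11}
$$

We have $\Psi(0)=D(\nu)+\Delta$. With a single interval, (11) gives $\Delta\le L\sqrt{2T(D(\nu)+\Delta)}$. Therefore $\Delta=O(L\sqrt d)=o(d)$.

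On $[t,T]$, the density of $\mathbf P^\nu$ with respect to $\mathbf P$ is $f_t(Z_t)$. By data processing,
$$
0\le\Psi(t)-\mathbb E_{\mathbf R}\log f_t(Z_t)\le\Delta .
$$
Apply Lemma A.2 to $(Z_0,Z_t)$ under $\mathbf R$, with $\varepsilon=\Delta/d$. For each fixed $t>0$ it gives $\Psi(t)=D(\nu_t)+o(d)$.

Insert this in (11). By (F2),

$$
\nu(u)\le L\sqrt{2\delta D(\nu)}+L\sum_{j\ge1}\delta\sqrt{\mathcal I(\nu_{t_j})}+o(L\sqrt d).
$$

The sum is at most $\int_0^T\sqrt{\mathcal I(\nu_t)}\,dt$, since the integrand is nonincreasing. Let $d\to\infty$ and then $\delta\to0$. ∎

### C.2 Proof of Theorem 5.1(a)

Take $W=Q$. Convexity gives $I(W;X)\le\frac1m\sum_iI(Q;X_i)\le\kappa d$. The negative part of $\iota$ has mean at most one, so $\mathbb E\iota_+\le\kappa d+o(d)$.

Fix $\eta>0$ and an integer $k$. For $1\le j\le k$ put
$$
E_j=\mathcal E\cap\{(j-1)\eta d\le\iota_+<j\eta d\}.
$$
Retain $E_j$ when $\Pr(E_j\mid W)\ge1/d$. By Markov's inequality, the remaining event $E_0$ has probability at most $\kappa/(k\eta)+o(1)$.

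By Appendix B.4, a retained piece is $j\eta$-admissible. Lemmas C.1 and B.5 give, uniformly in $W$,
$$
\mathbb E[u(X)\mid W,E_j]\le(2\Gamma(j\eta)+o(1))L\sqrt d .
$$
The function $\Gamma$ is nonnegative, increasing and concave. The retained pieces therefore contribute at most

$$
\big(2\,\mathbb E\Gamma(\iota_+/d+\eta)+o(1)\big)L\sqrt d\le(2\Gamma(\kappa+\eta)+o(1))L\sqrt d .
$$

For the remainder, (9), (10) and Cauchy–Schwarz give
$$
\mathbb E[u(X)\mathbf 1_{E_0}]\le L\sqrt{2T\Pr(E_0)\,(\kappa d+o(d))}.
$$
The test term $P(u)$ is negligible by (10). Divide by $L\sqrt d$, and let $d\to\infty$, then $k\to\infty$, and then $\eta\to0$. ∎

### C.3 Proof of Theorem 5.1(b)

Let $\tau=\min(T,T_*)$, and choose $a\ge\alpha$ with $T_*(a,\kappa)=\tau$. Form $W$ as in Section 4, and again let $\sigma_i$ be the position of $c_i$. With $f_t=d\nu_t^W/d\gamma$, the learner returns

$$
s_t=L\,\frac{\nabla\log f_t}{|\nabla\log f_t|},
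$$

taken to be zero where the gradient vanishes.

**Step 1: the position can be decoded before time $\tau$.** Fix $0\le t<\tau$, with $Y_0=X$. Put $r=e^{-t}$ and $b=\sqrt{R_ar}$. Then $b^2>1-e^{-2a}$.

Since $W_2(P,\gamma)=o(\sqrt d)$, the vectors $X,c_U,Y_t$ have squared norms $d+o(d)$ in probability, and

$$
\frac{\langle X,c_U\rangle}d\to\sqrt{R_a},\qquad\frac{\langle X,Y_t\rangle}d\to\sqrt r,\qquad\frac{\langle c_U,Y_t\rangle}d\to b.\tag{12}
$$

Let $\hat\sigma$ maximize the cosine of the angle between $W_j$ and $Y_t$. Choose $b_0$ with $\sqrt{1-e^{-2a}}<b_0<b$. The standard spherical-cap bound and Lemma A.1 show that each of the other $n-1$ points, being independent of $Y_t$, has cosine at least $b_0$ with probability at most $e^{o(d)}(1-b_0^2)^{d/2}$. Since $n=e^{ad+o(d)}$, a union bound gives $\Pr(\hat\sigma\ne\sigma_U)\to0$.

**Step 2: the information budget.** The positions $\sigma$ are independent of $W$, so
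$$
I(W;S)=I(W,\sigma;S)-H(\sigma)+H(\sigma\mid W,S).
$$
We estimate the three terms.

- Comparing the law of $c_1$ given $X_1$ with $\gamma$ gives $I(W,\sigma;S)=mI(c_1;X_1)\le m((a+\kappa)d+o(d))$.
- We have $H(\sigma)=\log\frac{n!}{(n-m)!}\ge m\log(n/e)=m(ad+o(d))$.
- Step 1 at $t=0$, symmetry and Fano's inequality give $H(\sigma\mid W,S)\le\sum_iH(\sigma_i\mid W,X_i)=m\cdot o(d)$.

The score is a function of $W$. Hence $I(s;S)\le m(\kappa d+o(d))$.

**Step 3: the training likelihood.** The Girsanov bound for DMs (Song et al., 2021, Theorem 1) states that

$$
D(\nu^W\|Q)\le D(\nu^W_T)+\frac12\int_0^T\nu_t^W\big(|s_t-\nabla\log f_t|^2\big)dt .
$$

Subtract this from $D(\nu^W)$, use (F2), and average over $W$:

$$
\mathbb Eu(X)\ge L\int_0^T\mathbb E|\nabla\log f_t(Y_t)|\,dt-\frac{L^2T}2.\tag{13}
$$

For $0<t<\tau$, put
$$
v=\frac{\sqrt r\,X-rY_t}{1-r},\qquad e=\frac{W_{\hat\sigma}-bY_t}{|W_{\hat\sigma}-bY_t|}.
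$$
By (3), $\nabla\log f_t(Y_t)=\mathbb E[v\mid W,Y_t]$. The unit vector $e$ is a function of $(W,Y_t)$, so $\mathbb E|\nabla\log f_t(Y_t)|\ge\mathbb E\langle e,v\rangle$.

By (12), $\langle c_U-bY_t,v\rangle/d\to b$ and $|c_U-bY_t|^2/d\to1-b^2$ in probability. With Step 1, this gives
$$
\frac{\langle e,v\rangle}{\sqrt d}\to\frac b{\sqrt{1-b^2}}=w_a(t).
$$
The convergence also holds in mean, because $\mathbb E|v|^2=O(d)$.

Apply Fatou's lemma in (13), and then (10) and Lemma A.3:

$$
\liminf\frac{\mathrm{gen}}{L\sqrt d}\ge\int_0^\tau w_a\,dt=2\Gamma(\kappa).
$$

To meet the budget exactly, run the construction with $\kappa'<\kappa$. Let $\kappa'\uparrow\kappa$ sufficiently slowly with $d$, and use the continuity of $\Gamma$. ∎

## D Limitations

The results are asymptotic in $d$, with $\alpha$, $\kappa$ and $T$ fixed, and we give no convergence rate. The condition $L=o(\sqrt d)$ covers a constant score bound, but it confines the data to within $o(d)$ nats of the prior. Scores of norm comparable to $\sqrt d$ remain open.

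The upper bound uses only that the drift is adapted and bounded by $L$, so it also covers exponential-integrator discretizations. The matching example is in continuous time and may depend on $P$.

Finally, Theorem 5.1 characterizes the train–test likelihood gap. It does not characterize the generation error $D(P\|Q)$.
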